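\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\dc}{d_{C}}

\begin{document}

\title[The minimum time function beyond dimension three]{The minimum time function of analytic sub-Riemannian systems: semiconcavity on a dense open set up to dimension six, and the exact range of a.e.\ differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the minimum time function of a driftless control system in $\R^n$, with controls in the Euclidean unit ball, real-analytic vector fields satisfying H\"ormander's condition, and an arbitrary nonempty closed target. Let $d$ be the maximal rank of the vector fields. We prove that, if $n\le 6$ or $d\ge n-3$, the minimum time function is locally semiconcave, hence locally Lipschitz, on a dense open subset of the complement of the target. Abnormal optimal trajectories are allowed, and may fill open sets. We also find all the pairs $(n,d)$ for which the function is a.e.\ differentiable outside the target, for every such system and target: this happens if and only if $n\le4$ or $d\ge n-1$. In each remaining case we give a counterexample with polynomial vector fields and a compact target.
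\end{abstract}

\maketitle

\section{Introduction}
Consider in $\R^n$, $n\ge2$, the control system
\begin{equation}\label{eq:state}
y'(t)=\sum_{i=1}^m u_i(t)f_i(y(t)),
\end{equation}
where $u$ is measurable with values in the closed Euclidean unit ball of $\R^m$. Our standing assumption is the following.

\medskip
\noindent{\bf (H)} The fields $f_1,\dots,f_m$ are real-analytic on $\R^n$ and, together with their iterated Lie brackets, span $\R^n$ at every point.
\medskip

The fields need not be complete or linearly independent. We call
$$
d=\max_{x\in\R^n}\dim\operatorname{span}\{f_1(x),\dots,f_m(x)\}
$$
the \emph{rank} of the system; by (H), $2\le d\le n$. Given a nonempty closed set $\K\subset\R^n$, the \emph{minimum time function} $\T(x)$ is the infimum of the times in which \eqref{eq:state} can be steered from $x$ to $\K$. We write $\Omega=\R^n\setminus\K$.

Albano, Basco and Cannarsa \cite{ABC} proved that $\T$ is locally Lipschitz in $\Omega$ when $n=2$, and locally Lipschitz off a closed null set when $n=3$. In both cases $\T$ is a.e.\ differentiable in $\Omega$. They left the case $n>3$ open. Regularity at ``most'' points can be understood in the sense of category or of measure, and we obtain a result of each kind.

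\begin{itemize}
\item If $n\le6$ or $d\ge n-3$, then, for every $\K$, the function $\T$ is locally semiconcave on a dense open subset of $\Omega$ (Theorem~\ref{t:main}).
\item If $n\le4$ or $d\ge n-1$, then, for every $\K$, the function $\T$ is a.e.\ differentiable in $\Omega$ (Theorem~\ref{t:diff}). For every other pair $(n,d)$ there are a polynomial system and a compact target for which $\T$ has unbounded difference quotients at each point of a subset of $\Omega$ of positive measure (Theorem~\ref{t:ex}).
\end{itemize}

Thus the conclusions of \cite{ABC} fail in every dimension $n\ge5$, and in Theorem~\ref{t:main} one cannot ask for the open set to have full measure. We do not settle whether the conclusion of Theorem~\ref{t:main} holds for all systems with $n\ge7$ and $d\le n-4$. For these we prove it under an assumption on the corank of normal extremals.

Earlier results restrict either the target or the abnormal trajectories. For a point target, Agrachev \cite{Ag}, building on Rifford and Tr\'elat \cite{RT}, proved smoothness on a dense open set; see also \cite{ABB}. For smooth targets, or targets with an interior sphere property, regularity off a null set is proved in \cite{N,ACS1,ACS2}. Semiconcavity is known in the absence of abnormal minimizers \cite{CR,BCF}, and Lipschitz continuity for systems of step two \cite{AL}. The latter result essentially covers the case $d\ge n-1$ of Theorem~\ref{t:diff}. Semiconcavity may fail at the endpoint of an abnormal minimizer \cite{MM}. For a point target, a.e.\ differentiability is tied to the minimizing Sard conjecture \cite{R}. Our counterexamples have large targets and do not bear on that conjecture.

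In \cite{ABC}, abnormal trajectories are confined to a null set. This is no longer so for $n\ge4$. Take the Engel fields
\begin{equation}\label{eq:engel}
X_1=\partial_{x_1},\qquad X_2=\partial_{x_2}+x_1\partial_{x_3}+\tfrac12x_1^2\,\partial_{x_4}
\end{equation}
and $\K=\{x_2\le0\}$: then \emph{every} optimal trajectory is abnormal. The same example shows that the method of \cite{Ag}, which produces a dense set of points with a non-abnormal minimizer, cannot work for closed targets.

We study instead the graph of the proximal subdifferential of $\T$. An analytic manifold $\Sigma$ of least dimension containing a piece of this graph is coisotropic. It is foliated by the sets of covectors that generate the same trajectory. We show that $\T$ is semiconcave if these leaves are points or curves with nonzero curvature, and that (H) prevents them from being flat of positive dimension. Only the subgradients close to one fixed covector are used, so no bound on the others is needed.

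Section~\ref{s:pre} fixes the notation. The manifold $\Sigma$ is constructed in Section~\ref{s:hull}. Section~\ref{s:crit} contains a semiconcavity criterion, and Section~\ref{s:leaves} the analysis of the leaves. These sections place no restriction on $n$ and $d$. The results described above are proved in Section~\ref{s:app}.

\section{Preliminaries}\label{s:pre}
We denote by $\dc$ the Carnot--Carath\'eodory distance of \eqref{eq:state}. It induces the usual topology, and $\T=\dc(\cdot,\K)$ is continuous. A function is \emph{semiconcave} on a ball if it becomes concave after subtracting $C|x|^2$ for some $C$. A vector $p$ is a \emph{proximal subgradient} of a continuous function $w$ at $x$, written $p\in\partial_Pw(x)$, if $w-\varphi$ has a local minimum at $x$ for some smooth $\varphi$ with $\nabla\varphi(x)=p$. Proximal subgradients exist at a dense set of points. Set
$$
\Lambda=\{(x,p)\mid x\in\Omega,\ p\in\partial_P\T(x)\},\qquad \pi(x,p)=x,
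$$
$$
h_i(x,p)=p\cdot f_i(x),\qquad H=\tfrac12\sum_i h_i^2 .
$$
The eikonal equation takes the form (compare \cite{BJ})
\begin{equation}\label{eq:eik}
H=\tfrac12\quad\text{on }\Lambda .
\end{equation}
Indeed, a trajectory starting at $x$ satisfies $y(t)=x+t\sum\bar u_if_i(x)+O(t^2)$, where $\bar u$ is the mean of the control on $[0,t]$. All trajectories satisfy $\T(y(t))\le\T(x)+t$, which gives $H\le1/2$. For each small $t$, some trajectory satisfies $\T(y(t))\le\T(x)-t+t^2$, which gives $H\ge1/2$.

We use the convention $[X,Y]=DY\,X-DX\,Y$. Let $\Delta^j(x)$ be the span at $x$ of the brackets of the $f_i$ of length at most $j$, and $\Delta=\Delta^1$. We call $x$ \emph{regular} if $\Delta,\Delta^2,\Delta^3$ have their maximal dimensions at $x$. By analyticity, the regular points form an open set of full measure. By (H), these dimensions increase strictly until they reach $n$.

Near a regular point, $2H$ is the sum of the squares of $d$ independent linear forms in $p$ with analytic coefficients. So we may locally replace the $f_i$ by $d$ independent analytic fields, which we call an \emph{orthonormal frame}, without changing $H$ or the admissible velocities.

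Let $\vec H$ be the Hamiltonian vector field of $H$ for the form $\sigma=\sum dp_j\wedge dx_j$, and let $\Phi_t$ be its local flow. If $\Phi_t(\lambda)=(y(t),p(t))$, then $y$ solves \eqref{eq:state} with $u_i(t)=h_i(\Phi_t(\lambda))$, and $p$ solves the adjoint equation
\begin{equation}\label{eq:adj}
a'(t)=-\sum_i u_i(t)\,Df_i(y(t))^*a(t).
\end{equation}
For every solution of \eqref{eq:adj} and every smooth vector field $X$,
\begin{equation}\label{eq:der}
\frac{d}{dt}\,\big(a\cdot X(y)\big)=\sum_i u_i\;a\cdot[f_i,X](y).
\end{equation}

\begin{definition}
We denote by $A(\lambda)$ the space of initial values $a=a(0)$ of the solutions of \eqref{eq:adj} such that $a(t)\cdot f_i(y(t))=0$ for all $i$ and $t$. Its dimension is the \emph{corank} of $\lambda$.
\end{definition}

By analyticity, it suffices to check this condition on any interval of times. We identify $a\in\R^n$ with the \emph{vertical} vector $(0,a)$.

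\begin{lemma}\label{l:A}
\begin{enumerate}
\item If $a\in A(\lambda)$, then $\Phi_t(\lambda+a)=\Phi_t(\lambda)+a(t)$. Hence $A(\lambda+a)=A(\lambda)$ and $D\Phi_tA(\lambda)=A(\Phi_t(\lambda))$.
\item If $D\Phi_t(\lambda)w$ is vertical for all $t$ in an interval, then $w\in A(\lambda)$.
\item $A(\lambda)$ is the common kernel of the differentials at $\lambda$ of $\pi$ and of the functions $\vec H^jh_i$, $j\ge0$. In particular, $A$ has closed graph and the corank is upper semicontinuous.
\end{enumerate}
\end{lemma}
\begin{proof}
Adding $a(t)$ to $p(t)$ does not change the control, which gives (1). A vertical solution $(0,b(t))$ of the linearized Hamiltonian system solves \eqref{eq:adj} and satisfies $H_{pp}b=0$, that is, $b\cdot f_i=0$ for all $i$. This gives (2). One inclusion in (3) follows from (1). Conversely, a vector $w$ in the common kernel changes neither the initial point nor, by analyticity, the control to first order. So $D\Phi_tw$ is vertical, and (2) applies.
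\end{proof}

\section{Hamiltonians vanishing on the subdifferential}\label{s:hull}
Below, $O$ denotes an open subset of $\Omega\times\R^n$.

\begin{lemma}\label{l:min}
Let $F\in C^\infty(O)$ vanish on $\Lambda\cap O$, and let $\bar B\subset\Omega$ be a closed ball. Let $\varphi$ be a smooth solution of $\partial_s\varphi=F(x,\nabla\varphi)$ on $[s',s'']\times\bar B$, with $(x,\nabla\varphi)\in O$. If, for each $s$, the minimum
$$
\mu(s)=\min_{\bar B}\big(\T-\varphi(s,\cdot)\big)
$$
is attained at an interior point, then $\mu$ is constant.
\end{lemma}
\begin{proof}
The function $\mu$ is Lipschitz. Suppose it is differentiable at $s$, and let $x$ be an interior minimizer. Then $\T(x)-\varphi(\cdot,x)$ touches $\mu$ from above at $s$. So $\mu'(s)=-F(x,\nabla\varphi(s,x))$, which is zero because $(x,\nabla\varphi(s,x))\in\Lambda$.
\end{proof}

The next lemma is an elementary analogue of the involutivity of the microsupport \cite{KS}.

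\begin{lemma}\label{l:poisson}
If $F,G\in C^\infty(O)$ vanish on $\Lambda\cap O$, so does their Poisson bracket $\{F,G\}$.
\end{lemma}
\begin{proof}
Let $(x_0,p_0)\in\Lambda\cap O$. Choose a smooth $\varphi_0$, with $\nabla\varphi_0(x_0)=p_0$, such that $\T-\varphi_0$ has a strict local minimum equal to $0$ at $x_0$. Set $\psi_0=\varphi_0-|x-x_0|^2$. On a small ball $\bar B$ centered at $x_0$, and for small $|s|$, the method of characteristics gives solutions $\varphi,\psi$ of the equation of Lemma~\ref{l:min} with these initial data. They share the characteristic $(x(s),p(s))$ issuing from $(x_0,p_0)$.

For small $|s|$, the function $(\varphi-\psi)(s,\cdot)$ is strictly convex and vanishes with its gradient at $x(s)$. So it is positive elsewhere. By Lemma~\ref{l:min}, both $\T-\varphi(s,\cdot)$ and $\T-\psi(s,\cdot)$ have minimum $0$ on $\bar B$. The second minimum can therefore be attained only at $x(s)$. Hence $(x(s),p(s))\in\Lambda$ and $G(x(s),p(s))=0$. Differentiate at $s=0$.
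\end{proof}

Let $O_0\subset\Omega\times\R^n$ be an open set meeting $\Lambda$. Consider the pairs $(O,\Sigma)$, where $O\subset O_0$ is open, $\Sigma$ is a connected real-analytic submanifold, closed in $O$, and
$$
\emptyset\ne\Lambda\cap O\subset\Sigma .
$$
Such pairs exist, since one can take $\Sigma=O$. We call $\Sigma$ a \emph{hull} in $O_0$ if its dimension is the least possible. To \emph{shrink} a hull is to replace $O$ by a smaller open set that still meets $\Lambda$ and has connected intersection with $\Sigma$. The result is again a hull.

\begin{proposition}\label{p:hull}
Let $\Sigma$ be a hull.
\begin{enumerate}
\item An analytic function on $\Sigma$ that vanishes on $\Lambda\cap O$ is identically zero. Hence any analytic matrix-valued function on $\Sigma$ has constant rank, equal to its maximal rank, after shrinking.
\item After shrinking, $\Sigma$ is coisotropic, $H=1/2$ on $\Sigma$, $\vec H$ is tangent to $\Sigma$, and $\pi|_\Sigma$ is a submersion.
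\end{enumerate}
\end{proposition}
\begin{proof}
(1) If $g$ vanishes on $\Lambda\cap O$, so does $dg$. Otherwise $\{g=0\}$ would provide a pair of smaller dimension. By induction, in a chart centered at a point of $\Lambda$, all derivatives of $g$ vanish on $\Lambda$. So $g=0$. For the second assertion, apply this to minors.

(2) Shrink so that $\Sigma$ is the zero set of analytic functions $\psi_1,\dots,\psi_l$ with independent differentials. By \eqref{eq:eik}, Lemma~\ref{l:poisson} and (1), the functions $H-1/2$ and $\{\psi_i,\psi_j\}$ vanish on $\Sigma$. So $\Sigma$ is coisotropic and $\vec H$ is tangent to it.

Shrink again so that $\pi|_\Sigma$ has constant rank and its image $M$ is a submanifold. If $g(x)$ vanishes on $M$, then
$$
\{g,\{g,H\}\}=\sum_i(f_i\cdot\nabla g)^2
$$
vanishes on $\Sigma$. Thus all the $f_i$ are tangent to $M$, and $M$ is open by (H).
\end{proof}

\section{A semiconcavity criterion}\label{s:crit}
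The flow of $H$ regularizes in all directions except those of $A$. We show that a second equation, convex in these directions, supplies what is missing. As in Savin's theorem on small perturbation solutions of elliptic equations \cite{Sa}, the equation is needed only near one jet.

\begin{theorem}\label{t:crit}
Assume {\bf (H)} and let $\lambda_0=(x_0,p_0)\in\Lambda$. Suppose that a smooth function $F$, defined on a neighborhood $O$ of $\lambda_0$, vanishes on $\Lambda\cap O$ and satisfies
\begin{equation}\label{eq:conv}
a\cdot F_{pp}(\lambda_0)\,a>0\qquad\forall a\in A(\lambda_0)\setminus\{0\}.
\end{equation}
Then $\T$ is semiconcave on a ball centered at $x_0$.
\end{theorem}
\begin{proof}
Take $x_0=0$, and write $B_r=B_r(0)$. Since $A$ has closed graph, we may assume that \eqref{eq:conv} holds at every point of $O$. Fix $\delta>0$ with $\mathcal C_2\subset O$, where $\mathcal C_j=\bar B_{j\delta}\times\bar B_{j\delta}(p_0)$. Then fix $0<\rho\le\delta/2$ such that
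\begin{equation}\label{eq:low}
\T(x)\ge\T(0)+p_0\cdot x-\tfrac\delta4|x|\qquad\text{on }\bar B_\rho .
\end{equation}

\emph{Step 1: a positive Hamiltonian path.} For $s_0,\tau>0$, set $s_1=s_0+\tau$ and
$$
K=H-\tfrac12\ \text{ for }0\le s\le s_0,\qquad K=F\ \text{ for }s_0<s\le s_1 .
$$
Let $\Psi_s$ be the flow of $x'=-K_p$, $p'=K_x$, and write
$$
D\Psi_s=\begin{pmatrix}\mathsf A_s&\mathsf B_s\\ \mathsf C_s&\mathsf D_s\end{pmatrix}.
$$
Take $s_0$ so small that the following holds whenever $\tau\le s_0$. The trajectories starting in $\mathcal C_1$ remain in $\mathcal C_2$, their $x$-components move by less than $\rho/4$, and $\mathsf A_s$ is invertible along them. Moreover $s_1\sup_{\mathcal C_2}|K|\le\delta\rho/8$.

Set $\Gamma_s=-\mathsf A_s^{-1}\mathsf B_s$. Since $D\Psi_s$ is symplectic, $\mathsf D-\mathsf C\mathsf A^{-1}\mathsf B=(\mathsf A^{-1})^*$. The linearized equations then give
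\begin{equation}\label{eq:Gamma}
\Gamma_0=0,\qquad \Gamma_s'=\mathsf A_s^{-1}K_{pp}\,(\mathsf A_s^{-1})^* .
\end{equation}
So $\Gamma_s$ is symmetric, and nondecreasing on $[0,s_0]$.

If $\Gamma_{s_0}(\lambda)a=0$, then $\mathsf B_sa=0$ on $[0,s_0]$. By Lemma~\ref{l:A}, $a\in A(\lambda)$ and
$$
(\mathsf A_{s_0}^{-1})^*a=\mathsf D_{s_0}a\in A(\Psi_{s_0}(\lambda)).
$$
By \eqref{eq:conv} and \eqref{eq:Gamma}, the right derivative $R$ of $\Gamma_s$ at $s_0$ is thus positive definite on $\ker\Gamma_{s_0}$. By compactness there are $C,c>0$ with $C\Gamma_{s_0}+R\ge2cI$ on $\mathcal C_1$. For small $\tau$ it follows that, on $\mathcal C_1$,
$$
\Gamma_{s_0+t}=\Gamma_{s_0}+tR+O(t^2)\ge ctI\qquad(0\le t\le\tau).
$$
Fix such a $\tau$. Then
\begin{equation}\label{eq:pos}
\Gamma_s\ge0\quad(0\le s\le s_1),\qquad \Gamma_{s_1}\ge c\tau I\qquad\text{on }\mathcal C_1 .
\end{equation}

\emph{Step 2: evolution of smoothed cones.} For $|y|<\rho/10$ and $0<\eps<\rho/10$, let
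$$
\varphi_0(z;y)=p_0\cdot(z-y)-\delta\sqrt{\eps^2+|z-y|^2}.
$$
Write $q=\nabla_z\varphi_0$ and $P=-\nabla_z^2\varphi_0>0$. We have $(z,q)\in\mathcal C_1$ for $|z|\le2\rho$. The map $z\mapsto\pi\Psi_s(z,q)$ has differential $\mathsf A_s(I+\Gamma_sP)$, which is invertible by \eqref{eq:pos}.

Hence, for $|x|\le\rho$, the solution $z=z(s,x,y)$ of
$$
\pi\Psi_s(z,q)=x,\qquad z(0,x,y)=x,
$$
can be continued in $s$ by the implicit function theorem. It stays within $\rho/4$ of $x$, so it exists up to $s_1$. It is smooth in $(x,y)$ and piecewise smooth in $s$.

Define $\varphi(s,x;y)$ to be $\varphi_0(z;y)$ plus the action $\int_0^s(p\cdot x'+K)$ of the trajectory issuing from $(z,q)$. With $(x,p)=\Psi_s(z,q)$, the first variation formula for the action gives
\begin{equation}\label{eq:dphi}
d\varphi=p\cdot dx-q\cdot dy+K(x,p)\,ds .
\end{equation}
Thus $\partial_s\varphi=K(x,\nabla_x\varphi)$, and $|\varphi(s,x;y)-\varphi_0(x;y)|\le\delta\rho/8$.

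When $s$ and $x$ are fixed, we have $dz=\Gamma_s\,dq$ and $dq=-P(dz-dy)$. So \eqref{eq:pos} and \eqref{eq:dphi} yield
\begin{equation}\label{eq:hess}
-\nabla_y^2\varphi(s_1,x;y)=(P^{-1}+\Gamma_{s_1})^{-1}\le(c\tau)^{-1}I .
\end{equation}
This bound does not depend on $\eps$.

\emph{Step 3: the Lipschitz envelope is semiconcave.} By \eqref{eq:low}, the values of $\T-\varphi_0(\cdot\,;y)$ on $\partial B_\rho$ exceed its value at $0$ by at least
$$
\delta\rho\,\big(\tfrac9{10}-\tfrac14-\tfrac2{10}\big)>2\cdot\tfrac{\delta\rho}8 .
$$
So the minimizers of $\T-\varphi(s,\cdot\,;y)$ on $\bar B_\rho$ are interior, for every $s$. Lemma~\ref{l:min}, applied on $[0,s_0]$ and on $[s_0,s_1]$, gives
$$
\min_{x\in\bar B_\rho}\big(\T(x)-\varphi_0(x;y)\big)=\min_{x\in\bar B_\rho}\big(\T(x)-\varphi(s_1,x;y)\big).
$$
By \eqref{eq:hess}, the right-hand side is semiconcave in $y$, uniformly in $\eps$. Letting $\eps\to0$, we find that
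$$
w(y)=\min_{x\in\bar B_\rho}\big(\T(x)+p_0\cdot(y-x)+\delta|y-x|\big)
$$
is semiconcave on $B_{\rho/10}$.

\emph{Step 4: $w=\T$ near $0$.} We have $w\le\T$ and, by \eqref{eq:low},
$$
w(y)\ge\T(0)+p_0\cdot y-\tfrac\delta4|y| .
$$
So $w(0)=\T(0)$, and the superdifferential $D^+w(0)$ is contained in $\bar B_{\delta/4}(p_0)$. The superdifferential of a semiconcave function is upper semicontinuous, so $D^+w(y)\subset B_{\delta/2}(p_0)$ for $y$ near $0$. If, for such a $y$, the minimum defining $w(y)$ were attained at some $x\neq y$, then $p_0+\delta(y-x)/|y-x|$ would belong to $D^+w(y)$. This is impossible, so $w(y)=\T(y)$.
\end{proof}

\section{Abnormal directions tangent to the hull}\label{s:leaves}
Let $\Sigma$ be a hull with the properties in Proposition~\ref{p:hull}(2), and set
$$
A_\Sigma(\lambda)=A(\lambda)\cap T_\lambda\Sigma .
$$
The maximal rank on $\Sigma$ of the map $g_j=(\pi,(\vec H^lh_i)_{i\le m,\,l\le j})$ is constant for large $j$. Fix such a $j$, and shrink $\Sigma$ so that $g_j|_\Sigma$ has this rank everywhere. By Lemma~\ref{l:A}(3), $A_\Sigma$ is the kernel of $d(g_j|_\Sigma)$. It is therefore an integrable analytic distribution, of constant dimension $k$, and it is invariant under $\Phi_t$.

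All the maps $g_l$ are constant on each leaf of $A_\Sigma$. So the points of a leaf generate the same control and the same trajectory. It follows that
\begin{equation}\label{eq:leaf}
\text{the leaf through $\lambda$ is contained in }\lambda+A(\lambda).
\end{equation}
We will show that, when $k\ge1$, the leaves cannot all be flat. We need two classical facts. The first is the existence of bi-Lagrangian subspaces; see \cite{Ko}.

\begin{lemma}\label{l:pencil}
Let $\omega,\beta$ be skew-symmetric forms on a finite-dimensional real vector space. If $\omega+s\beta$ has rank $2r$ for all small $s$, there is a subspace of codimension $r$ on which both forms vanish.
\end{lemma}
\begin{proof}
By the real Jordan--Kronecker theorem \cite{T}, in a suitable basis $\omega+s\beta$ is block diagonal, with blocks
$$
\begin{pmatrix}0&M(s)\\-M(s)^*&0\end{pmatrix}.
$$
Here $M(s)$ has size $j\times j$ or $j\times(j+1)$, with $j\ge0$, and rank $j$ for all but finitely many $s$. The numbers $j$ add up to $r$. Set the first $j$ coordinates of each block equal to zero.
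\end{proof}

The second fact expresses the monotonicity of Jacobi curves; see \cite{ABB}. We denote by $V$ the space of vertical vectors.

\begin{lemma}\label{l:jacobi}
Let $L$ be a Lagrangian subspace at $\lambda$, and let $L_t=D\Phi_t(\lambda)L$. Then $L_t\cap V\subset A(\Phi_t(\lambda))$ for a dense set of times $t$.
\end{lemma}
\begin{proof}
The dimension of $L_t\cap V$ is locally constant on a dense open set of times. We work on an interval in this set. Let $\zeta(t)$ be a smooth section of $N_t=(D\Phi_t)^{-1}(L_t\cap V)\subset L$, and write $D\Phi_t\zeta(t)=(0,b(t))$. Differentiating, we see that the $x$-component of $D\Phi_t\zeta'(t)$ is $-H_{pp}b$.

Both $D\Phi_t\zeta$ and $D\Phi_t\zeta'$ lie in the Lagrangian space $L_t$. Hence $b\cdot H_{pp}b=0$, and so $H_{pp}b=0$. Therefore $\zeta'(t)\in N_t$, which means that $N_t$ is constant. Now apply Lemma~\ref{l:A}.
\end{proof}

\begin{proposition}\label{p:flat}
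If every leaf of $A_\Sigma$ is an open subset of an affine subspace, then $k=0$.
\end{proposition}
\begin{proof}
\emph{Step 1: a pencil of forms on the space of leaves.} Work in a foliated chart of $\Sigma$, and let $G$ be the space of leaves. The map $\pi$ induces a submersion $\bar\pi:G\to\R^n$. Write $\dim G=n+r$, so that $\dim\Sigma=n+r+k$. By assumption, $\Sigma$ has a parametrization
$$
(g,c)\longmapsto\Big(\bar\pi(g),\ \theta(g)+\sum_{j=1}^kc_j\alpha_j(g)\Big),
$$
where $\alpha_1(g),\dots,\alpha_k(g)$ is a basis of $A_\Sigma$ along the leaf $g$. We regard $\theta$ and the $\alpha_j$ as one-forms on $G$, by composing them with $d\bar\pi$. Then $J=\bigcap_j\ker\alpha_j$ is a subbundle of $TG$ of rank $n+r-k$.

Let $\lambda$ have coordinates $(g,c)$. The preimage of $J_g$ in $T_\lambda\Sigma$ is
$$
\hat J=T_\lambda\Sigma\cap A_\Sigma(\lambda)^\sigma,
$$
where the exponent denotes the symplectic orthogonal. This space has dimension $n+r$. It is coisotropic, because $\hat J^\sigma=(T_\lambda\Sigma)^\sigma+A_\Sigma(\lambda)\subset\hat J$. So $\sigma$ induces on $J_g=\hat J/A_\Sigma(\lambda)$ a form $\omega_\lambda$ of rank $2r$. Restricting $\sigma$ to the submanifold where $c$ is constant, we find
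$$
\omega_\lambda=\Big(d\theta+\sum_jc_j\,d\alpha_j\Big)\Big|_{J_g}.
$$
Thus, for $a=\sum a_j\alpha_j(g)\in A_\Sigma(\lambda)$ and small $s$,
$$
\omega_{\lambda+sa}=\omega_\lambda+s\beta_a,\qquad \beta_a=\sum_ja_j\,d\alpha_j\big|_{J_g}.
$$
For any two sections $\xi,\eta$ of $J$, Cartan's formula gives
\begin{equation}\label{eq:cartan}
\beta_a(\xi(g),\eta(g))=-a\cdot d\bar\pi\,[\xi,\eta](g).
\end{equation}

\emph{Step 2: a common isotropic subspace.} Fix $\lambda$ and $a\in A_\Sigma(\lambda)$. By Lemma~\ref{l:pencil}, there is a subspace $E\subset J_g$ of dimension $n-k$ on which $\omega_\lambda$ and $\beta_a$ both vanish. Its preimage $L\subset T_\lambda\Sigma$ is isotropic of dimension $n$, hence Lagrangian.

The flow $\Phi_t$ preserves $\Sigma$, $A_\Sigma$ and $\sigma$. So it induces a local flow on $G$ that preserves $J$. Let $g_t$ and $E_t$ be the images of $g$ and $E$ under this flow. By Lemma~\ref{l:A}(1), the flow carries $\omega_{\lambda+sa}$ to $\omega_{\Phi_t(\lambda)+sa(t)}$. Therefore $\beta_{a(t)}$ vanishes on $E_t$.

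By Lemma~\ref{l:jacobi}, there are arbitrarily small $t$ for which the vertical vectors of $L_t$ all belong to $A_\Sigma(\Phi_t(\lambda))$. For these $t$, the map $d\bar\pi$ is injective on $E_t$. Counting dimensions, we obtain
\begin{equation}\label{eq:onto}
d\bar\pi(E_t)=A_\Sigma(\Phi_t(\lambda))^\perp\subset\R^n .
\end{equation}

\emph{Step 3: brackets.} Let $\mathfrak n$ be the space of smooth vector fields $X$ on $\R^n$ such that $X(\pi(\mu))\perp A_\Sigma(\mu)$ for every $\mu$ in our chart. It contains $f_1,\dots,f_m$.

Let $X,Y\in\mathfrak n$, and take $\lambda$, $a$, $t$ as in Step 2. By \eqref{eq:onto}, we can lift $X,Y$ through the submersion $\bar\pi$ to vector fields $\xi,\eta$ whose values at $g_t$ lie in $E_t$. These lifts are sections of $J$, and $[\xi,\eta]$ projects to $[X,Y]$. So \eqref{eq:cartan} gives
$$
a(t)\cdot[X,Y](\bar\pi(g_t))=0 .
$$
Letting $t\to0$, we get $a\cdot[X,Y](\pi(\lambda))=0$. Since $\lambda$ and $a$ were arbitrary, $\mathfrak n$ is a Lie algebra. By (H), its values span $\R^n$ at every point. Hence $k=0$.
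\end{proof}

\begin{theorem}\label{t:corank}
Assume {\bf (H)}. If $(x_0,p_0)\in\Lambda$ has corank at most $2$, then every neighborhood $U$ of $x_0$ contains a ball on which $\T$ is semiconcave.
\end{theorem}
\begin{proof}
Let $O_0\subset(U\cap\Omega)\times\R^n$ be an open neighborhood of $(x_0,p_0)$ on which the corank is at most $2$. Take a hull $\Sigma$ in $O_0$, shrunk as above, with defining functions $\psi_1,\dots,\psi_l$. Set $F_0=\sum\psi_j^2$. At each $\lambda\in\Sigma$, the quadratic form $(F_0)_{pp}$ is nonnegative, and its kernel in $A(\lambda)$ is $A_\Sigma(\lambda)$.

If $k=0$, Theorem~\ref{t:crit} applies with $F=F_0$ at any point of $\Lambda\cap O$.

If $k=2$, then by \eqref{eq:leaf} every leaf is open in an affine plane. This contradicts Proposition~\ref{p:flat}.

Let $k=1$. The squared curvature of the leaves is an analytic function on $\Sigma$. By Proposition~\ref{p:flat} it is not identically zero. By Proposition~\ref{p:hull}(1) it is positive at some $\lambda_1\in\Lambda\cap O$. Parametrize the leaf through $\lambda_1=\gamma(0)$ by arc length. By \eqref{eq:leaf}, $\gamma''(0)$ belongs to $A(\lambda_1)$. It does not belong to $A_\Sigma(\lambda_1)=\R\gamma'(0)$, so it is not tangent to $\Sigma$.

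Choose a linear combination $\psi$ of the $\psi_j$ with $d\psi(\gamma''(0))<0$. Differentiating $\psi\circ\gamma=0$ twice, we get
$$
\gamma'(0)\cdot\psi_{pp}(\lambda_1)\,\gamma'(0)=-d\psi(\gamma''(0))>0 .
$$
For large $C$, the function $F=\psi+CF_0$ therefore satisfies \eqref{eq:conv} at $\lambda_1$, and Theorem~\ref{t:crit} applies.
\end{proof}

\section{Applications}\label{s:app}

\subsection{Semiconcavity on a dense open set}

\begin{theorem}\label{t:main}
Assume {\bf (H)} and one of the following conditions:
\begin{enumerate}
\item[(a)] $n\le6$;
\item[(b)] $d\ge n-3$;
\item[(c)] every $\lambda\in\{H=1/2\}$ over some dense open subset of $\R^n$ has corank at most $2$.
\end{enumerate}
Then, for every nonempty closed set $\K$, the function $\T$ is locally semiconcave on a dense open subset of $\R^n\setminus\K$.
\end{theorem}
\begin{proof}
We must find, in every nonempty open set $U\subset\Omega$, a ball on which $\T$ is semiconcave. We may take $U$ to be a small ball of regular points, on which $f_1,\dots,f_d$ is an orthonormal frame. Let $\Lambda_U=\Lambda\cap(U\times\R^n)$, a nonempty set. By Theorem~\ref{t:corank}, we may assume that every point of $\Lambda_U$ has corank at least $3$. This disposes of (c). Since $A\subset\Delta^\perp$ and $d\ge2$, two cases remain: $d=n-3$ and $(n,d)=(6,2)$.

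Let $\mathfrak z$ be the set of smooth vector fields $Y$ on $U$ such that $p\cdot Y(x)=0$ on $\Lambda_U$. It is a $C^\infty(U)$-module and, by Lemma~\ref{l:poisson}, a Lie algebra. It suffices to show that, after reducing $U$,
\begin{equation}\label{eq:span}
\Delta(x)+\mathfrak z(x)=\R^n\qquad\forall x\in U.
\end{equation}
Indeed, given $(x,p)\in\Lambda_U$, choose $Y_1,\dots,Y_l\in\mathfrak z$ spanning a complement of $\Delta(x)$. Then $F=\sum_j(p\cdot Y_j)^2$ satisfies the assumptions of Theorem~\ref{t:crit}.

\emph{The case $d=n-3$.} Here $A(\lambda)=\Delta^\perp$ on $\Lambda_U$. Let
$$
\Delta_0=\Big\{\sum_i c_if_i\ \Big|\ \sum_ic_i[f_i,f_j]\in\Delta\ \text{ for all }j\Big\}.
$$
Reduce $U$ so that $\Delta_0$ has constant rank. Let $\Delta_1$ be its orthogonal complement in $\Delta$, for the metric defined by the frame. By \eqref{eq:der}, $\sum h_if_i\in\Delta_0$ on $\Lambda_U$. So the sections of $\Delta_1$ belong to $\mathfrak z$.

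Let $\mathfrak d^j$ be the module generated by the brackets of length at most $j$. If $X$ is a section of $\Delta_0$, then $[X,\mathfrak d^1]\subset\mathfrak d^1$. By the Jacobi identity, $[X,\mathfrak d^j]\subset\mathfrak d^j$ for all $j$.

We claim that every element of $\mathfrak d^j$ is the sum of a section of $\Delta_0$ and an element of $\mathfrak z$. This is clear for $j=1$; suppose it holds for $j$. Brackets of $\mathfrak d^j$ with sections of $\Delta_0$ stay in $\mathfrak d^j$. By the inductive hypothesis, brackets of $\mathfrak d^j$ with sections of $\Delta_1$ lie in $\mathfrak d^1+\mathfrak z$. This proves the claim for $j+1$, and \eqref{eq:span} follows from (H).

\emph{The case $(n,d)=(6,2)$.} Set $f_3=[f_1,f_2]$. Since $(h_1,h_2)\ne0$ on $\Lambda_U$, formula \eqref{eq:der} shows that $A(\lambda)\perp f_3$. So $A(\lambda)=(\Delta^2)^\perp$. Applying \eqref{eq:der} again, we get
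$$
h_1[f_1,f_3]+h_2[f_2,f_3]\in\Delta^2\qquad\text{on }\Lambda_U .
$$
Hence $\dim\Delta^3=4$. Rotate the frame so that $[f_1,f_3]\in\Delta^2$ and $[f_2,f_3]\notin\Delta^2$ on $U$. Then $h_2=0$ and $h_1^2=1$ on $\Lambda_U$.

Thus $f_2\in\mathfrak z$. If $Y\in\mathfrak z$, Lemma~\ref{l:poisson} applied to $h_1^2-1$ and $p\cdot Y$ shows that $[f_1,Y]\in\mathfrak z$. So $\mathfrak z$ contains all the brackets of length at least $2$, which gives \eqref{eq:span}.
\end{proof}

\begin{remark}
Concerning $\T$, the proof uses only continuity and \eqref{eq:eik}. The bound on the corank serves to make the leaves of $A_\Sigma$ either flat or one-dimensional. In higher corank they might be saddle-shaped, and then neither Theorem~\ref{t:crit} nor Proposition~\ref{p:flat} would apply. We do not know whether this can happen.
\end{remark}

\subsection{Differentiability almost everywhere}
We use three known results.
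\begin{itemize}
\item A continuous function on an open convex set is nondecreasing in a direction $e$ if $p\cdot e\ge0$ for all its proximal subgradients $p$ \cite{CSW}.
\item A function that is nondecreasing in each variable is a.e.\ differentiable \cite{CC}.
\item A function is differentiable at almost every point at which its difference quotients are locally bounded (Stepanov's theorem).
\end{itemize}
Step 1 below follows Agrachev and Lee \cite{AL}. Steps 2 and 3 recover the classical Goh and generalized Legendre conditions; see \cite{AS}.

\begin{theorem}\label{t:diff}
Assume {\bf (H)}, and let $n\le4$ or $d\ge n-1$. Then, for every nonempty closed set $\K$, the function $\T$ is differentiable a.e.\ in $\R^n\setminus\K$.
\end{theorem}
\begin{proof}
It suffices to work near a regular point $x_0\in\Omega$, with an orthonormal frame. Either $\Delta^2=\R^n$ near $x_0$, or $n=4$ and $\Delta,\Delta^2,\Delta^3$ have dimensions $2,3,4$. We call the latter the Engel case. In this case we choose the frame so that
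$$
[f_1,[f_1,f_2]]\in\Delta^2,\qquad W:=[f_2,[f_2,f_1]]\notin\Delta^2,
$$
and we choose coordinates in which $f_2$ is constant.

Fix a small $\ell\in\,]0,\T(x_0)[$ such that the closed $\dc$-ball with center $x_0$ and radius $3\ell$ is compact and contained in this neighborhood. Let $S$ be the $\dc$-sphere with center $x_0$ and radius $\ell$. Let $z_\pm=\exp(\mp\ell f_1)(x_0)$, two distinct points. Write $S$ as a union of compact sets $S_+,S_-$ with $z_-\notin S_+$ and $z_+\notin S_-$, discarding an empty one if necessary. Near $x_0$,
$$
\T=\min(w_+,w_-),\qquad w_\pm(x)=\min_{z\in S_\pm}\big(\T(z)+\dc(z,x)\big).
$$
By Stepanov's theorem, it is enough to show that each of $w_\pm$ is a.e.\ differentiable near $x_0$. We treat $w_+$; the other case is symmetric. Suppose that
\begin{equation}\label{eq:hor}
x_k\to x_0,\quad p_k\in\partial_Pw_+(x_k),\quad |p_k|\to\infty,\quad p_k/|p_k|\to\bar a .
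\end{equation}

\emph{Step 1: a limiting second variation.} Let $z_k\in S_+$ realize $w_+(x_k)$. Let $y_k:[0,1]\to\R^n$ be a length minimizer from $z_k$ to $x_k$, with a control $u^k$ of constant norm. Along a subsequence, $u^k\to u$ weakly in $L^2$ and $y_k\to y$ uniformly, where $y$ joins $S_+$ to $x_0$. Since $\|u^k\|_{L^2}\to\ell\le\|u\|_{L^2}$, the convergence is strong. Moreover $y$ is a minimizer and $|u|=\ell$ a.e.

Let $\mathcal E_k$ be the endpoint map from $z_k$, defined on $L^2$ controls near $u^k$. Let $\varphi_k$ be a smooth function touching $w_+$ from below at $x_k$, with gradient $p_k$. Then
$$
v\longmapsto\varphi_k(\mathcal E_k(v))-\|v\|_{L^2}
$$
has a local maximum at $u^k$. Let $p_k(t)$ solve \eqref{eq:adj} along $y_k$, with $p_k(1)=p_k$. The first-order condition reads $p_k(t)\cdot f_i(y_k(t))=u_i^k(t)/\|u^k\|_{L^2}$. So $p_k(t)/|p_k|$ converges uniformly to a nonzero solution $a(t)\perp\Delta$ of \eqref{eq:adj} along $y$, with $a(1)=\bar a$.

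The second-order condition gives
$$
p_k\cdot D^2\mathcal E_k(u^k)(v,v)\le\|v\|_{L^2}^2/\|u^k\|_{L^2}\qquad\forall v\in\ker D\mathcal E_k(u^k).
$$
After division by $|p_k|$, the quadratic form on the left converges, for every $v\in L^2$, to
$$
Q(v)=\int_0^1a\cdot\sum_i\Big(2v_i\,Df_i(y)\xi+u_i\,D^2f_i(y)(\xi,\xi)\Big)\,dt .
$$
Here $\xi(0)=0$ and $\xi'=\sum_i\big(u_iDf_i(y)\xi+v_if_i(y)\big)$. Each kernel has codimension at most $n$. Therefore
\begin{equation}\label{eq:index}
\text{$Q$ is not positive definite on any space of dimension $n+1$.}
\end{equation}

\emph{Step 2: oscillating variations.} Take $v=b'$, with $b(t)=\chi(t)\vartheta(Nt)$, where $\chi\in C_c^\infty(]0,1[)$ and $\vartheta$ is smooth and periodic with zero mean. Then $\xi=\sum_j b_jf_j(y)+\zeta$, where $\zeta(0)=0$ and
$$
\zeta'=\sum_iu_iDf_i(y)\zeta-\sum_{i,j}u_ib_j\,[f_i,f_j](y).
$$
By the Riemann--Lebesgue lemma, $\zeta\to0$ uniformly as $N\to\infty$. For $\vartheta(t)=e_i\cos t\pm e_j\sin t$ we obtain
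$$
N^{-1}Q(v)\longrightarrow\pm\int_0^1\chi^2\;a\cdot[f_i,f_j](y)\,dt .
$$
Suppose $a\cdot[f_i,f_j](y)\ne0$ on some interval. Choosing the sign suitably, and letting $\chi$ range in an $(n+1)$-dimensional space of functions supported there, we contradict \eqref{eq:index} for large $N$. Hence $a(t)\perp\Delta^2$ for all $t$. In particular, \eqref{eq:hor} is impossible if $\Delta^2=\R^n$.

\emph{Step 3: the Engel case.} Now $a\cdot W(y)$ never vanishes. By \eqref{eq:der} with $X=[f_1,f_2]$, we have $u_2=0$. So $y$ runs along an integral curve of $f_1$, and being a minimizer it does not reverse direction. Since $z_-\notin S_+$, we have $u_1=\ell$.

Take $\vartheta(t)=e_2\cos t$. As $f_2$ is constant,
$$
Q(v)\longrightarrow\frac\ell2\int_0^1\chi^2\;a\cdot W(y)\,dt .
$$
By \eqref{eq:index}, $a\cdot W(y)<0$. So $\bar a$ must be the unique unit vector $a_0\perp\Delta^2(x_0)$ with $a_0\cdot W(x_0)<0$.

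\emph{Step 4: monotonicity.} Choose a basis $\nu_1,\dots,\nu_n$ of $\R^n$, with $a_0\cdot\nu_j>0$ for all $j$ in the Engel case. There are a constant $C$ and a neighborhood of $x_0$ in which $p\cdot\nu_j\ge-C$, for all $j$ and all proximal subgradients $p$ of $w_+$. Otherwise \eqref{eq:hor} would hold with $\bar a\cdot\nu_j\le0$ for some $j$. In the coordinates given by this basis, $w_++C\sum_jx_j$ is nondecreasing in each variable. Hence $w_+$ is a.e.\ differentiable near $x_0$.
\end{proof}

The range of Theorem~\ref{t:diff} is exact.

\begin{theorem}\label{t:ex}
Let $n\ge5$ and $2\le d\le n-2$. There are $d$ polynomial vector fields on $\R^n$, everywhere linearly independent and satisfying {\bf (H)}, with the following property. For every $\eps>0$ there is a compact target $\K$ such that
$$
\limsup_{z'\to z}\frac{\T(z')-\T(z)}{|z'-z|}=+\infty
$$
for all $z$ in a subset of $[0,1]^n\setminus\K$ of measure greater than $1-\eps$.
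\end{theorem}
\begin{proof}
We may assume $\eps<1$.

\emph{Step 1: a compact set in the Engel group.} Let $d_E$ be the Carnot--Carath\'eodory distance on $\R^4$ of the fields \eqref{eq:engel}. Let $d_H$ be the Heisenberg distance on $\R^3$, defined by their first three components. By left invariance and homogeneity, balls of radius $r$ have volume $c\,r^7$ for $d_E$ and $c'r^4$ for $d_H$. Translations along $e_4$ are isometries of $d_E$.

For small $r$, take a maximal $r$-separated set $N_r\subset[0,1]^3$ for $d_H$. It has at most $Cr^{-4}$ points. Put
$$
P_r=N_r\times\big(r^{5/2}\mathbb Z\cap[-1,2]\big),\qquad U_r=\{x\in\R^4\mid d_E(x,P_r)<2r\}.
$$
The measure of $U_r$ is at most $Cr^{-4-5/2+7}=Cr^{1/2}$.

Let $x\in[0,1]^4$. Lifting a horizontal curve from $\R^3$, we find a point of $N_r\times[-\frac12,\frac32]$ at $d_E$-distance less than $r$ from $x$. Translating both points along $e_4$, we obtain $\tau$ such that $d_E(x+\tau e_4,P_r)<r$ and $|\tau|\le r^{5/2}$. So $x+\tau e_4$ is at distance at least $r$ from the complement of $U_r$.

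Choose $r_k\to0$ so fast that the compact set $Z=[0,1]^4\setminus\bigcup_kU_{r_k}$ has measure greater than $1-\eps$. For each $x\in Z$ there are numbers $\tau_k$ with
\begin{equation}\label{eq:gap}
0<|\tau_k|\le r_k^{5/2},\qquad d_E(x+\tau_ke_4,Z)\ge r_k .
\end{equation}

\emph{Step 2: the system.} Use coordinates $(t,x,y)\in\R\times\R^4\times\R^{n-5}$. Let $l=n-2-\max(d,3)$, so that $0\le l\le n-5$, and set
$$
\tilde X_2=X_2+\sum_{j=1}^lx_1^{j+2}\,\partial_{y_j}.
$$
We take the vector fields
$$
\begin{array}{ll}
\partial_t,\quad X_1+t\tilde X_2&\text{if }d=2,\\[3pt]
\partial_t,\quad X_1,\quad \tilde X_2,\quad \partial_{y_j}\ \ (l<j\le n-5)\qquad&\text{if }d\ge3.
\end{array}
$$
In both cases there are $d$ of them, and they are independent. The Lie algebra they generate contains $\tilde X_2$ and all its derivatives with respect to $x_1$, so (H) holds. Let
$$
\K=\{0\}\times Z\times[0,1]^{n-5}.
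$$

\emph{Step 3: the difference quotients.} Let $0<t\le1$, $x\in Z$ and $y\in[0,1]^{n-5}$. Then $\T(t,x,y)=t$.

Consider a trajectory joining $(t,x+\tau_ke_4,y)$ to $\K$ in time $L\le2$. Write its control as $(u_1,\hat u)$, where $u_1$ is the coefficient of $\partial_t$. The first coordinate of the trajectory stays in $[-3,3]$. So its $x$-component is a horizontal curve for \eqref{eq:engel}, of speed at most $\sqrt{10}\,|\hat u|$. By \eqref{eq:gap},
$$
L^2\ge\Big(\int_0^L|u_1|\Big)^2+\Big(\int_0^L|\hat u|\Big)^2\ge t^2+\frac{r_k^2}{10}.
$$
The same lower bound is trivial if $L>2$. Therefore
$$
\frac{\T(t,x+\tau_ke_4,y)-\T(t,x,y)}{|\tau_k|}\ge\frac{\sqrt{t^2+r_k^2/10}-t}{r_k^{5/2}}\longrightarrow+\infty .
$$
This holds on $]0,1]\times Z\times[0,1]^{n-5}$, a set of measure greater than $1-\eps$.
\end{proof}

\begin{remark}
When $n\le6$ or $d\ge n-3$, Theorem~\ref{t:main} applies to these examples. The function $\T$ is then locally semiconcave on a dense open set, yet it fails to be differentiable on a set that fills an arbitrarily large fraction of the unit cube.
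\end{remark}

\end{document}
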